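\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\Var}{Var}

\title{Cyclic Steepest Descent with Random Growing Cycle Lengths:
Classification of All Initial Points for Compact Perturbations of the Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic steepest descent performs one exact line search per cycle and keeps
the stepsize until the cycle ends. We draw the length of cycle $\ell$
uniformly between $M_\ell+1$ and $2M_\ell$, where $M_\ell$ grows like
$\ell^8$; in finite dimension $\ell^3$ suffices. For this method we classify
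the orbits from every initial point, for every strongly convex quadratic whose
Hessian is a multiple of the identity plus a compact operator. The class
contains all positive definite matrices. An initial gradient that is an
eigenvector gives one-step termination. Any other gradient whose spectral
measure is symmetric about its mean freezes the stepsize and gives linear
convergence. From all remaining initial points, almost surely the orbit either
lands exactly on this symmetric cone or converges $R$-superlinearly. The
landing probability is at most $\sum_\ell1/M_\ell$, whatever the problem. In
finite dimension we determine the leading term of the iterated logarithm of
the error. We also show that the classification fails for every deterministic
sequence of lengths $m_\ell\ge2$. Finally, lengths bounded by $m$ never give
$Q$-superlinear convergence from cycle to cycle when a finite number $d>2m$ of
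eigenvalues remain active.
\end{abstract}

\section{Introduction}

On a real Hilbert space, consider the quadratic
\begin{equation}\label{eq:q}
 q(x)=\tfrac12\langle x,Ax\rangle-\langle f,x\rangle,\qquad A=aI+K,
\end{equation}
where $K$ is compact and self-adjoint and the spectrum of $A$ lies in
$(0,\infty)$. Every symmetric positive definite matrix has this form. Cyclic
steepest descent (CSD) applies the exact steepest-descent stepsize $m_\ell$
times in cycle $\ell$ before computing a new one. We ask whether the lengths
$m_\ell$ can be chosen, without knowledge of the spectrum, so that superlinear
convergence fails only for an explicit reason. They can, if they are random
and grow with $\ell$.

CSD is one of the gradient methods with retards of Friedlander, Mart\'inez,
Molina, and Raydan~\cite{fmmr}. For a fixed length $m$ and $d$ distinct
eigenvalues, Dai and Fletcher~\cite{df} used a simplified model to predict
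superlinear convergence exactly when $d<2m$. Gu~\cite[Theorem~2.1]{gu} proved
doubly exponential convergence for $d<2m$ outside a null set of initial
points, which his volume argument does not identify. Li and Wang showed that
exceptional points exist~\cite{lw1}, and they classified all initial points
for $d=2$~\cite{lw2}. In that case the ratio of the two gradient components
obeys
\begin{equation}\label{eq:lw}
 r_{\ell+1}=r_\ell^{\,1-2m},
\end{equation}
and the exceptions form the cone $r_0=1$. Thus one result covers every initial
point but only two eigenvalues, while the other covers almost every initial
point and fewer than $2m$ eigenvalues.

Theorem~\ref{thm:main} removes both restrictions for random growing cycle
lengths. It covers every initial point and any finite or infinite number of
eigenvalues in~\eqref{eq:q}. Almost surely, the only obstruction to
superlinear convergence is that the spectral measure of the gradient becomes
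exactly symmetric. For $d=2$ this is the cone of~\cite{lw2}. Neither the
initial point nor any stepsize is perturbed.

The class~\eqref{eq:q} is the classical setting for superlinear convergence of
conjugate gradients~\cite{winther}. For Barzilai--Borwein steps in Hilbert
space, $R$-linear convergence is known~\cite{ak}. We know of no earlier
superlinear convergence theorem for CSD with infinitely many active
eigenvalues.

The proof shows that a cycle of random length concentrates the spectral
measure near at most two points. The instability in~\eqref{eq:lw} then selects
one of them. The main difficulty is that one of the two points may be a
cluster of infinitely many eigenvalues, for which no scalar recurrence is
available. Section~\ref{sec:method} reduces the method to two blocks, and
Section~\ref{sec:class} contains the classification. Section~\ref{sec:rate}
finds the sharp rate in finite dimension. Section~\ref{sec:limits} shows what
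fails for deterministic or bounded lengths. All results assume exact
arithmetic, and the convergence statements are asymptotic. We do not prove the
predicted failure of $R$-superlinear convergence for fixed $m$ and $d>2m$;
Proposition~\ref{prop:bounded} gives only its cycle-to-cycle $Q$-version.

The description of steepest descent by a map on probability measures, and the
use of a monotone second moment, go back to Akaike~\cite{akaike}. Placing a
zero of the residual polynomial where it is largest is the principle of
Leja-point iterations~\cite{reichel}. Randomization of the stepsize itself was
proposed by Raydan and Svaiter~\cite{rs}.

\section{Cyclic Steepest Descent and Spectral Measures}
\label{sec:method}

Put $e_k=x_k-A^{-1}f$ and $g_k=Ae_k$. Convergence is $R$-superlinear if
$\norm{e_k}^{1/k}\to0$, and $Q$-superlinear if $\norm{e_{k+1}}/\norm{e_k}\to0$.
With $k_\ell=m_0+\dots+m_{\ell-1}$, the method is
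\[
 x_{k+1}=x_k-\frac{g_k}{\mu_\ell}\quad(k_\ell\le k<k_{\ell+1}),\qquad
 \mu_\ell=\frac{\langle g_{k_\ell},Ag_{k_\ell}\rangle}{\norm{g_{k_\ell}}^2},
\]
and it stops if $g_k=0$. Except in Section~\ref{sec:limits}, the lengths are
independent and
\begin{equation}\label{eq:law}
 m_\ell\text{ is uniform on }\{M_\ell+1,\dots,2M_\ell\},\qquad
 M_\ell=(\ell+\ell_0)^p,
\end{equation}
with integers $\ell_0\ge2$ and $p\ge3$. In particular $k_\ell$ is of order
$\ell M_\ell$. Let $\F_\ell$ be generated by $m_0,\dots,m_{\ell-1}$.

Scaling $q$ does not change the iterates, so we assume $\norm A\le1$. Let
$P_\lambda$ be the orthogonal projector onto $\ker(A-\lambda I)$. The
probability measure $\sigma_\ell$ with masses
\[
 \sigma_\ell(\lambda)=\norm{P_\lambda g_{k_\ell}}^2/\norm{g_{k_\ell}}^2
\]
has mean $\mu_\ell$. An eigenvalue is \emph{active} if its mass is positive.
The support $S$ of $\sigma_0$ is a countable compact subset of $(0,1]$ whose
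only possible accumulation point is $a$. Write $\lambda_-=\min S$ and
$\lambda_+=\max S$. The \emph{symmetric cone} is
\[
 \E=\bigl\{g\ne0,\text{ not an eigenvector}:\ \exists c\ \forall t,\
 \norm{P_{c+t}g}=\norm{P_{c-t}g}\bigr\}.
\]

\begin{lemma}[Block update]\label{lem:update}
Suppose $\sigma_0$ is not a point mass. Then the method never stops,
$\lambda_\pm$ lie in the support of every $\sigma_\ell$, and
\begin{equation}\label{eq:update}
 \sigma_{\ell+1}(\lambda)\ \propto\ (\lambda-\mu_\ell)^{2m_\ell}\sigma_\ell(\lambda).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $\mu_\ell$ is eventually constant if and only if $g_{k_\ell}\in\E$
for some $\ell$;
\item[(ii)] if $b$ is isolated in $S$ and $\mu_{\ell-1}\to b$ along a
subsequence, then $\sigma_\ell(b)\to0$ along it.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
An update multiplies $P_\lambda g_k$ by $1-\lambda/\mu_\ell$, which
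gives~\eqref{eq:update}. A cycle can remove only the atom at
$\mu_\ell\in(\lambda_-,\lambda_+)$, so the first assertions follow by induction.

By~\eqref{eq:update}, a measure symmetric about its mean keeps both the
symmetry and the mean. Conversely, let $\mu_\ell=c$ for $\ell\ge j$, and put
$\nu(t)=\sigma_j(c+t)-\sigma_j(c-t)$ for $t>0$. Then $\int t^{2n+1}d\nu=0$ for
infinitely many $n$. Suppose $\nu\ne0$, and let $t_0$ be the maximum of its
support. If $t_0$ is an atom of $\nu$, it dominates all large moments.
Otherwise exactly one of $c\pm t_0$ is an accumulation point of $S$, so $\nu$
has one sign near $t_0$. In both cases all large moments are nonzero, a
contradiction. This proves~(i).

For~(ii), let $\omega$ be the distance from $b$ to $S\setminus\{b\}$. We have
$|\mu_{\ell-1}-b|\le1-\sigma_{\ell-1}(b)$. Once $|\mu_{\ell-1}-b|\le\omega/2$,
it follows that
\[
 \frac{\sigma_\ell(b)}{1-\sigma_\ell(b)}\le
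 \frac2\omega\Bigl(\frac{2|\mu_{\ell-1}-b|}{\omega}\Bigr)^{2m_{\ell-1}-1},
\]
and the right side tends to zero.
\end{proof}

In the remaining lemmas $\sigma_0$ is not a point mass.

\begin{lemma}[Reduction to two blocks]\label{lem:two}
Almost surely there are $r_\ell\in(0,1]$ with
$\int(|\lambda-\mu_\ell|-r_\ell)^2\,d\sigma_{\ell+1}\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Given $\F_\ell$, let $\tau_m$ be the probability measure proportional to
$(\lambda-\mu_\ell)^{2m}\sigma_\ell$, and put
$r(m)^2=\int(\lambda-\mu_\ell)^2d\tau_m\le1$. Then
\[
 r(m+1)^2-r(m)^2=\int\frac{((\lambda-\mu_\ell)^2-r(m)^2)^2}{r(m)^2}\,d\tau_m
 \ge\int(|\lambda-\mu_\ell|-r(m))^2d\tau_m .
\]
The left side telescopes. With $r_\ell=r(m_\ell)$, the integral in the lemma
therefore has expectation at most $1/M_\ell$, which is summable.
\end{proof}

The next lemma limits how quickly random lengths can drive a quantity to zero.

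\begin{lemma}[Small values]\label{lem:small}
\begin{enumerate}
\item[(i)] Let $F$ be concave on $[0,\infty)$, with $F(t_0)=Q>0$ for some
$t_0\le M_\ell$. For $0\le s\le1$,
\[
 \Pr\bigl(|F(m_\ell)|\le sQ\bigr)\le3(s+1/M_\ell)^{1/2}.
\]
\item[(ii)] Let $\theta_\ell\ge0$ be $\F_{\ell+1}$-measurable, and suppose that
$\Pr(\theta_\ell\le s\mid\F_{\ell-1})\le C(s+1/M_\ell)^{1/2}$ for $0\le s\le1$.
Then almost surely $M_\ell\theta_\ell\to\infty$ and, after finitely many terms
are omitted,
\[
 \limsup_{\ell\to\infty}\frac1\ell\sum_{j<\ell}\log^+(1/\theta_j)\le3C.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
In~(i) we may assume $s\le1/2$. To the right of the first
$t\in[M_\ell,2M_\ell]$ with $|F(t)|\le sQ$, the slope of $F$ is at most
$-Q/(4M_\ell)$. The probability is thus at most $\min\{1,8s+1/M_\ell\}$.

In~(ii), $\Pr(\theta_\ell\le R/M_\ell)=O(M_\ell^{-1/2})$ is summable for each
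$R$, so the Borel--Cantelli lemma gives the first claim. Hence
$\log^+(1/\theta_\ell)$ eventually equals
$\xi_\ell=\min\{\log^+(1/\theta_\ell),\log M_\ell\}$. Since
$\Pr(\xi_\ell>t\mid\F_{\ell-1})\le\sqrt2Ce^{-t/2}$, the conditional means are
at most $3C$ and the second moments are bounded. Apply the strong law for
martingale differences separately to even and odd $\ell$.
\end{proof}

\section{Two-Block Dynamics and Classification}
\label{sec:class}

\begin{theorem}[Classification]\label{thm:main}
Let $A$ be as in~\eqref{eq:q} and let $g_0\ne0$ be arbitrary. Let the cycle
lengths follow~\eqref{eq:law} with $p\ge8$, or with $p\ge3$ if $S$ is finite.
\begin{enumerate}
\item If $g_0$ is an eigenvector, then $g_1=0$.
\item If $g_0\in\E$, then all stepsizes equal $2/(\lambda_-+\lambda_+)$, and
\[
 \frac{\norm{e_{k+1}}}{\norm{e_k}}\longrightarrow
 \frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\in(0,1).
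\]
\item In all other cases the method never stops. Almost surely, either
$g_{k_\ell}\in\E$ for some $\ell$, or the full sequence converges
$R$-superlinearly. The first alternative has probability at most
$\sum_{\ell\ge0}1/M_\ell$. It is impossible if $K$ is semidefinite and $S$ is
infinite.
\end{enumerate}
\end{theorem}

For $p=8$ and $\ell_0=2$ the probability bound is below $0.005$, and it tends
to zero as $\ell_0\to\infty$. The proof uses three lemmas, all under the
hypotheses of the theorem. They concern \emph{ties}, meaning cycle boundaries
at which two separated parts of the spectrum both carry substantial mass.

For atoms $x<y$ that are still active after cycle $\ell$, put
$X_\ell=\log(\sigma_\ell(x)/\sigma_\ell(y))$. Then
\begin{equation}\label{eq:X}
 X_{\ell+1}=X_\ell+m_\ell\,w(\mu_\ell),\qquad
 w(\mu)=2\log\Bigl|\frac{\mu-x}{y-\mu}\Bigr|.
\end{equation}

\begin{lemma}[Ties between isolated eigenvalues]\label{lem:pair}
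Let $x<y$ be isolated in $S$ and let $\delta\in(0,1)$. Almost surely, either
$\mu_\ell$ is eventually constant, or the set
$T=\{\ell:\sigma_\ell(x),\sigma_\ell(y)\ge\delta\}$ has density zero.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Put $\theta_\ell=|X_{\ell+1}/X_\ell|$ where this is defined, and
$\theta_\ell=1$ elsewhere. By~\eqref{eq:X} and Lemma~\ref{lem:small}(i) with
$t_0=0$, Lemma~\ref{lem:small}(ii) applies with $C=3$.

Suppose $T$ is infinite, so that $x$ and $y$ stay active. If $X_\ell=0$ for
all large $\ell$, then eventually $\mu_\ell=c:=(x+y)/2$. Otherwise
Lemma~\ref{lem:small}(ii) shows that $X_\ell\ne0$ for all large $\ell$, and
\begin{equation}\label{eq:Xlow}
 |X_\ell|\ge e^{-O(\ell)}.
\end{equation}

By Lemma~\ref{lem:two}, $\mu_{\ell-1}\to c$ along $T$. Consider the two ratios
\[
 \sigma_\ell\bigl((x,y)\bigr)/\sigma_\ell(x),\qquad
 \sigma_\ell\bigl(S\setminus[x,y]\bigr)/\sigma_\ell(x).
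\]
Since $x$ and $y$ are isolated, when $\mu_{\ell-1}$ is close to $c$ each unit
increase of $m_{\ell-1}$ divides the first, and multiplies the second, by at
least a fixed factor greater than one. Each ratio then lies in
$[\exp(-M_{\ell-1}^{1/2}),1/\delta]$ with conditional probability
$O(M_\ell^{-1/2})$, which is summable. So for large $\ell\in T$, the mass
$W_\ell$ outside $\{x,y\}$ is at most $2\exp(-\ell^{3/2})$.
By~\eqref{eq:Xlow}, $W_\ell=o(|X_\ell|)$.

For these $\ell$, the identity $\int(\lambda-\mu_\ell)d\sigma_\ell=0$ gives
$w(\mu_\ell)=-2X_\ell+O(W_\ell)$. We recover~\eqref{eq:lw} in the form
\[
 X_{\ell+1}=(1-2m_\ell)(1+o(1))X_\ell .
\]
Fix $L>0$ and let $\Phi_\ell=\log\min\{|X_\ell|,e^L\log(1/\delta)\}$. This
sequence is bounded above. It increases by at least $L$ at each large
$\ell\in T$, and it never decreases by more than $\log^+(1/\theta_\ell)$.
Hence $T$ has upper density at most $9/L$, and $L$ is arbitrary.
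\end{proof}

\begin{lemma}[A tie requires a stationary stepsize]\label{lem:move}
Let $b$ be isolated in $S$ and let $\delta\in(0,1)$. Almost surely, only
finitely many $\ell$ satisfy
\begin{equation}\label{eq:event}
 \delta\le\sigma_{\ell+1}(b)\le1-\delta,\qquad|\mu_\ell-\mu_{\ell-1}|\ge\delta.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Write $M=M_\ell$, which we may assume large. All probabilities are conditional
on $\F_{\ell-1}$, and constants depend only on $S,b,\delta,p$.

\emph{Finite support.} For any two atoms and $0\le s\le1$ we claim that
\begin{equation}\label{eq:finite}
 \Pr\bigl(|X_{\ell+1}|\le sM,\ |\mu_\ell-\mu_{\ell-1}|\ge\delta\bigr)
 \le C(s+1/M)^{1/2}.
\end{equation}
We may assume that $s\ge1/M$ and that $s$ is small. With $c=(x+y)/2$ we have
$|w(\mu)|\ge2(y-x)|\mu-c|$, and $w(\mu)=O(|\mu-c|)$ near $c$. If
$|\mu_\ell-c|\ge\sqrt s$, the event confines $m_\ell$ to $O(\sqrt sM)$ values.
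Otherwise it forces $|X_\ell|=O(\sqrt sM)$ and $|\mu_{\ell-1}-c|\ge\delta/2$,
which confines $m_{\ell-1}$ to $O(\sqrt sM)$ values. This
proves~\eqref{eq:finite}. Under~\eqref{eq:event} some pair has
$X_{\ell+1}=O(1)$, so that event has summable probability $O(M^{-1/2})$.

\emph{Infinite support.} Put $\varepsilon=M^{-1/7}$, $h=\varepsilon M$ and
$\mu=\mu_{\ell-1}$. We show that~\eqref{eq:event} has probability
$O(\varepsilon)$, which is summable for $p\ge8$.

Let $c_m$ be the value of $\mu_\ell$ when $m_{\ell-1}=m$. For real $t>0$
define a probability measure and its logarithmic odds at $b$ by
\[
 \tau_{m,t}\ \propto\ |\lambda-\mu|^{2m}|\lambda-c_m|^{2t}\sigma_{\ell-1},\qquad
 Y_m(t)=\log\frac{\tau_{m,t}(b)}{1-\tau_{m,t}(b)}.
\]
We consider only those $m$ with $|c_m-\mu|\ge\delta$ and $\tau_{m,t}(b)>0$.
By H\"older's inequality $Y_m$ is concave. Therefore
\[
 Z_m=\{t\in[M,2M]:|Y_m(t)|\le\log(1/\delta)\}
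\]
consists of at most two intervals. Call $m$ \emph{flat at $t$} if
$t\in h\mathbb Z$ and $[t-h,t+h]\subset Z_m$. If $m$ is flat nowhere, then
$\Pr(m_\ell\in Z_m)=O(\varepsilon)$. There are $O(1/\varepsilon)$ possible
values of $t$. It thus suffices to fix $t$ and show that
$O(\varepsilon^2M)$ values of $m$ are flat at $t$.

Let $m$ be flat at $t$, and let $\pi_m$ be $\tau_{m,t}$ conditioned on
$\lambda\ne b$. With $u=\log(|\lambda-c_m|/|b-c_m|)$,
\[
 Y_m(t)-Y_m(t\pm h)=\log\int e^{\pm2hu}\,d\pi_m .
\]
Let $z_m=2c_m-b$, and let $\omega$ be the distance from $b$ to
$S\setminus\{b\}$. On $S\setminus\{b\}$ we have
$|u|\ge\min\{|\lambda-b|,|\lambda-z_m|\}\ge\omega|\lambda-z_m|/2$. Hence
\begin{equation}\label{eq:tail}
 \int e^{\omega h|\lambda-z_m|}\,d\pi_m\le2\delta^{-2}.
\end{equation}
So for a suitable constant $R$, the interval $J_m=[z_m-R/h,z_m+R/h]$ has
$\pi_m(J_m)\ge1/2$. In particular $|z_m-b|\ge\omega/2$.

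Now let $m,m'$ be flat at $t$ with $\Delta:=|z_m-z_{m'}|\le\varepsilon$, and
let $J$ be the convex hull of $J_m\cup J_{m'}$. Then $b\notin J$, and
$J\cup\{b\}$ is at distance at least $\omega/8$ from $c_m$ and $c_{m'}$. On
this set $\tau_{m',t}$ is a constant multiple of $e^\varphi\tau_{m,t}$, where
\[
 \varphi(\lambda)=2(m'-m)\log|\lambda-\mu|
 +2t\log\frac{|\lambda-c_{m'}|}{|\lambda-c_m|}.
\]
The second term is $O(M\Delta)$ there. For $\lambda\in J\cap S$, the quantity
\[
 (\lambda-\mu)^2-(b-\mu)^2=(\lambda-b)\bigl(2(c_m-\mu)+O(\varepsilon)\bigr)
\]
has constant sign and modulus at least $\omega\delta$. The same is then true
of $2\log(|\lambda-\mu|/|b-\mu|)$. For both measures, the ratio of the mass of
$J$ to the mass of $b$ lies in $[\delta/2,1/\delta]$. Comparing the two ratios
gives
\begin{equation}\label{eq:sep}
 |m-m'|=O(1+M\Delta).
\end{equation}
Consequently $O(\varepsilon^2M)$ flat values have $|z_m-\mu|\le\varepsilon^2$.

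Divide the other flat values into $O(\varepsilon^{-4})$ classes so that, within
a class, all $z_m$ lie on one side of $\mu$ and
\[
 \Delta\le\eta\varepsilon,\qquad|m-m'|\le\eta\varepsilon^2h .
\]
Here $\eta\le1$ is a small constant. For $m,m'$ in one class, $J$ is at
distance at least $\varepsilon^2/2$ from $\mu$. Thus $|\varphi'|=O(\eta h)$ on
$J$, and we choose $\eta$ so that $|\varphi'|\le\omega h$.
Together with~\eqref{eq:tail}, this gives
\[
 2\omega h\Delta-O(1)\le
 \log\frac{\pi_m(J_m)\,\pi_{m'}(J_{m'})}{\pi_m(J_{m'})\,\pi_{m'}(J_m)}
 \le\omega h\Delta+O(1).
\]
Hence $\Delta=O(1/h)$, and by~\eqref{eq:sep} each class has $O(1/\varepsilon)$
members. The classes together contain $O(\varepsilon^{-5})=O(\varepsilon^2M)$
values, as required.
\end{proof}

\begin{lemma}[No permanent tie with a cluster]\label{lem:cluster}
If $\lambda_-$ or $\lambda_+$ is an accumulation point of $S$, then the event
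$\mu_\ell\to c:=(\lambda_-+\lambda_+)/2$ has probability zero.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
The recurrence~\eqref{eq:update} commutes with reflection, so let $\lambda_-$
be the accumulation point. Then $\lambda_+$ is isolated. Put
$r=\lambda_+-c$, $L=e^{10}$ and $n=4(L+1)$. Let
$B=[\lambda_-,\lambda_-+\eta]$, where $4\eta n^2=r\log2$. Define
$Y_\ell=\log(\sigma_\ell(\lambda_+)/\sigma_\ell(B))$. When
$|\mu_\ell-c|\le r/4$, let $\pi_\ell$ be $\sigma_\ell$ conditioned on $B$, and put
\[
 u_\ell(\lambda)=2\log\frac{\mu_\ell-\lambda}{\lambda_+-\mu_\ell},\qquad
 \Lambda_\ell(t)=\log\int e^{tu_\ell}d\pi_\ell,\qquad
 F_\ell=Y_\ell-\Lambda_\ell .
\]
Then $F_\ell$ is concave, $F_\ell(0)=Y_\ell$ and $F_\ell(m_\ell)=Y_{\ell+1}$.

Let $\bar u$ and $v$ be the mean and variance of $u_\ell$ under $\pi_\ell$,
and put $z=|\bar u|+v$. The oscillation of $u_\ell$ on $B$ is at most
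$4\eta/r$. For $0\le t\le n^2$ the density $e^{tu_\ell-\Lambda_\ell(t)}$
therefore lies in $[1/2,2]$. So $v/2\le\Lambda_\ell''(t)\le2v$, and
\[
 \bar ut+vt^2/4\le\Lambda_\ell(t)\le\bar ut+vt^2 .
\]
Using $t=n$ if $|\bar u|\ge2nv$ and $t=n^2$ otherwise, we obtain
\begin{equation}\label{eq:amp}
 \max\{|\Lambda_\ell(n)|,|\Lambda_\ell(n^2)|\}\ge nz/4,
 \qquad\text{whereas}\qquad|\Lambda_\ell(1/2)|\le z/2 .
\end{equation}

Suppose $\mu_\ell\to c$. Comparison with $\lambda_+$ in~\eqref{eq:update}
shows that the mass outside $B\cup\{\lambda_+\}$ is $O(e^{-\gamma k_\ell})$
for some $\gamma>0$. The identity $\int(\lambda-\mu_\ell)d\sigma_\ell=0$ then
shows that $Y_\ell$ is bounded and
\[
 Y_\ell=\Lambda_\ell(1/2)+O(e^{-\gamma k_\ell}).
\]
Only finitely many $\mu_\ell$ lie in $B$, so there are atoms arbitrarily close
to $\lambda_-$ that stay active. Two of them, chosen close enough to
$\lambda_-$, eventually have masses at least $e^{-\gamma k_\ell/4}$. Hence $v$
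is at least a constant times $e^{-\gamma k_\ell/2}$. By~\eqref{eq:amp},
eventually $|Y_\ell|\le z$ and
$Q_\ell:=\max\{|F_\ell(n)|,|F_\ell(n^2)|\}\ge Lz$. The $\F_\ell$-measurable event
\[
 G_\ell=\{|\mu_\ell-c|\le r/4,\ M_\ell\ge n^2,\ Q_\ell>0,\ Q_\ell\ge L|Y_\ell|\}
\]
thus occurs for all large $\ell$.

Put $\theta_\ell=|Y_{\ell+1}|/Q_\ell$ on $G_\ell$ and $\theta_\ell=1$
elsewhere. If $F_\ell$ takes the value $-Q_\ell$ at $n$ or $n^2$, concavity
gives $\theta_\ell\ge1$. Otherwise Lemma~\ref{lem:small}(i) applies. So
Lemma~\ref{lem:small}(ii) holds with $C=3$. On $G_\ell$ we have
$|Y_{\ell+1}|=\theta_\ell Q_\ell\ge L\theta_\ell|Y_\ell|$, and $\log L>9$.
Hence $|Y_\ell|\to\infty$ almost surely on the event $\mu_\ell\to c$. This
contradicts boundedness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion is immediate. In the second,
$\mu_\ell=c=(\lambda_-+\lambda_+)/2$ for all $\ell$. The spectral measure of
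$e_k$ concentrates at $\lambda_\pm$, where $|1-\lambda/c|$ equals the stated limit.

\emph{Step 1: landing on the cone.}
Suppose $\sigma_{\ell+1}$ is symmetric and $\sigma_\ell$ is not. Since $S$ has
at most one accumulation point, $\lambda_\pm$ are isolated atoms of
$\sigma_{\ell+1}$, and they have equal mass. Also
$\mu_\ell\ne(\lambda_-+\lambda_+)/2$, since otherwise $\sigma_\ell$ would be
symmetric. By~\eqref{eq:X}, at most one value of $m_\ell$ equalizes the two
masses. Summing over $\ell$ gives the probability bound. If $K$ is
semidefinite and $S$ is infinite, one of $\lambda_\pm$ is not isolated, so
landing is impossible.

From now on the orbit avoids $\E$ at all cycle boundaries, so $\mu_\ell$ is not
eventually constant. We discard the null events of
Lemmas~\ref{lem:two} and~\ref{lem:pair}--\ref{lem:cluster}, for all atoms and
all rational $\delta$.

\emph{Step 2: ties propagate backwards.}
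Suppose $\sigma_{\ell+1}\to\tau$ weakly along a subsequence, where $\tau$ is
not a point mass. By Lemma~\ref{lem:two}, $\tau$ is supported on two points of
$S$, and along the subsequence $\mu_\ell$ tends to their midpoint $c$. Call
$c$ the center of $\tau$. One of the two points is isolated, so
Lemma~\ref{lem:move} gives $\mu_{\ell-1}\to c$ as well.

Assume that $c$ is not an accumulation point of $S$. Any limit point of
$\sigma_\ell$ along the subsequence has mean $c$, and by Lemma~\ref{lem:two}
it is supported on a set $\{c-r,c+r\}$. Lemma~\ref{lem:update}(ii) excludes
$r=0$. So it has mass $1/2$ at each of two points with midpoint $c$.

\emph{Step 3: every center is an accumulation point of $S$.}
Suppose that a center $c$ is not. Midpoints of pairs in $S$ form a countable
set. So there are arbitrarily short open intervals $U\ni c$ whose endpoints
are not such midpoints and whose closures contain no accumulation point of
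$S$. For each such $U$ there is $\rho>0$ such that distinct points of $S$ with
midpoint in $\overline U$ are at least $4\rho$ apart.

Call $\ell$ marked if $\mu_{\ell-1}\in U$ and $\Var\sigma_\ell\ge\rho^2$.
Step~2 provides infinitely many marked indices. We claim that, for large
$\ell$, if $\ell+1$ is marked then so is $\ell$. Otherwise take a subsequence
of counterexamples along which $\sigma_{\ell+1}$ and $\sigma_\ell$ converge.
The center of the first limit lies in $\overline U$, hence in $U$. By Step~2,
$\mu_{\ell-1}$ tends to this center and $\lim\Var\sigma_\ell\ge4\rho^2$, a
contradiction.

All large indices are therefore marked. Since $U$ can be arbitrarily short,
$\mu_\ell\to c$, and $\liminf\Var\sigma_\ell>0$. By~\eqref{eq:update}, the
measures $\sigma_\ell$ concentrate at the points of $S$ farthest from $c$.
Thus $c=(\lambda_-+\lambda_+)/2$, and $\sigma_\ell$ tends to the measure with
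mass $1/2$ at each of $\lambda_\pm$. This contradicts Lemma~\ref{lem:pair} if
both endpoints are isolated, and Lemma~\ref{lem:cluster} otherwise.

In particular,
\begin{equation}\label{eq:var}
 \Var\sigma_\ell\to0\quad\text{if $S$ is finite.}
\end{equation}
In general, a limit point with variance at least $\delta$ has center $a$. It
gives mass at least $\delta$ to each of two points of the finite set
$\{\lambda\in S:|\lambda-a|\ge\sqrt\delta\}$. By Lemma~\ref{lem:pair},
\begin{equation}\label{eq:density}
 \{\ell:\Var\sigma_\ell\ge\delta\}\text{ has density zero for every }\delta>0.
\end{equation}

\emph{Step 4: superlinear convergence.}
Fix $R>0$ and put $D=R+\log(\lambda_+/\lambda_-)$. Choose $\eta>0$ with
$3\eta\le\lambda_-e^{-R-2D}$. Partition $S$ into $B_0=S\cap[a-\eta,a+\eta]$
and singletons $B_1,\dots,B_J$, with spectral projectors $\Pi_i$. Put
$w_0=1$ and $w_i=1/(J+1)$ for $i\ge1$.

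The blocks are at positive distances from one another, so a small variance
forces nearly all the mass into one of them. We can therefore choose
$\delta>0$ such that, whenever $\Var\sigma_\ell<\delta$, the block $B_i$ of
largest mass satisfies
\begin{equation}\label{eq:gain}
 |1-\lambda/\mu_\ell|\le e^{-R-2D/w_i}\qquad(\lambda\in B_i).
\end{equation}
Call these cycles good, and define
\[
 T_i(k)=\max\{0,\log\norm{\Pi_ig_k}+Rk\},\qquad\Psi(k)=\sum_{i=0}^Jw_iT_i(k).
\]
Any update raises each $T_i$ by at most $D$, and $\Psi$ by at most $2D$.

Consider a good cycle with largest block $B_i$. If $w_iT_i(k_\ell)\ge2Dm_\ell$,
then by~\eqref{eq:gain} this term falls by at least $2Dm_\ell$, so
$\Psi(k_{\ell+1})\le\Psi(k_\ell)$. Otherwise
$\Psi(k_\ell)\le2T_i(k_\ell)=O(M_\ell)$. For $k_\ell\le k\le k_{\ell+1}$ it
follows that
\[
 \Psi(k)\le O(M_\ell)+2D\sum_{j\le\ell,\ j\text{ not good}}m_j
 =o(\ell M_\ell)=o(k),
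\]
by~\eqref{eq:density}. Hence $\limsup\norm{g_k}^{1/k}\le e^{-R}$. Since $R$ is
arbitrary and $A^{-1}$ is bounded, $\norm{e_k}^{1/k}\to0$.
\end{proof}

\begin{remark}
Landing on $\E$ can have positive probability. Take eigenvalues $c-r,c,c+r$, a
possible value $m$ of $m_0$, and a small $s>0$. Put
$\zeta=((1+s)/(1-s))^{2m}$, and give $c-r$ and $c+r$ the masses $s/(\zeta-1)$
and $s\zeta/(\zeta-1)$. Their sum is close to $1/(2m)$; give the rest to $c$.
Then $\mu_0=c+rs$, so $g_0\notin\E$, but $g_m\in\E$ when $m_0=m$.
\end{remark}

\section{Sharp Asymptotics in Finite Dimension}
\label{sec:rate}

For two eigenvalues and fixed $m\ge2$, the quantity $\log(-\log\norm{e_k})$
grows asymptotically by $\log(2m-1)$ per cycle~\cite{lw2}. For the
lengths~\eqref{eq:law} and $d$ eigenvalues, this gain is divided by $d-1$.

\begin{proposition}[Iterated logarithm of the error]\label{prop:rate}
Let $S$ be finite with at least two points, and let the lengths
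follow~\eqref{eq:law}. Let $d\ge2$ be the number of eigenvalues that stay
active forever. Almost surely on the event that $g_{k_\ell}\notin\E$ for all
$\ell$,
\begin{equation}\label{eq:rate}
 \log(-\log\norm{e_k})=\frac1{d-1}\sum_{j<\ell}\log(2m_j-1)+O(\ell)
 =\frac{p\,\ell\log\ell}{d-1}+O(\ell)
\end{equation}
for $k_\ell<k\le k_{\ell+1}$ and $\ell\to\infty$. Moreover
$\norm{e_{k_{\ell+1}}}/\norm{e_{k_\ell}}\to0$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Arrange the logarithms of the positive masses of $\sigma_\ell$ in decreasing
order, and call them heights. For large $\ell$ there are $d$ heights, with
consecutive gaps $\gamma_1,\dots,\gamma_{d-1}$.

By~\eqref{eq:var} and Lemma~\ref{lem:update}(ii), one eigenvalue carries mass
$1-o(1)$, and it changes in every late cycle. So $|\mu_\ell-\mu_{\ell-1}|$
eventually exceeds half the smallest distance in $S$.
Estimate~\eqref{eq:finite} and Lemma~\ref{lem:small}(ii) now give
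\begin{equation}\label{eq:gaps}
 \min_i\gamma_i(\ell)\to\infty,\qquad
 \sum_{j<\ell}\log^+\frac{M_j}{\gamma_1(j)}=O(\ell).
\end{equation}
Here and below, finitely many initial cycles are omitted.

The second largest mass dominates all smaller ones. The distance from
$\mu_\ell$ to the dominant eigenvalue is therefore $e^{-\gamma_1+O(1)}$. Up to
a common translation, a cycle acts in two stages.
\begin{enumerate}
\item[(a)] The top height is moved to depth $H=(2m_\ell-1)\gamma_1$ below the
second. This is the simplified model of Dai and Fletcher~\cite{df}.
\item[(b)] Every height, and hence every ordered gap, changes by $O(M_\ell)$.
\end{enumerate}
Let $D_i=\gamma_2+\dots+\gamma_i$, with $D_1=0$, and put
\[
 \theta_\ell=\min_i\frac{|H-D_i|}{\max\{H,D_i\}}.
\]
This is defined at every cycle from the currently active eigenvalues, with
$\theta_\ell=1$ if $\gamma_1=0$. Since $m_\ell$ is uniform,
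$\Pr(\theta_\ell\le s\mid\F_\ell)=O(s+1/M_\ell)$. Thus
$\sum_{j<\ell}\log(1/\theta_j)=O(\ell)$.

Give the gaps $d-1$ labels. In stage~(a), the label of the top gap is
\emph{served}: it passes to the gap just above the moved height, which is at
least $\theta_\ell(2m_\ell-1)\gamma_1$. If an old gap is split, its label
passes to the lower part, which is at least $\theta_\ell$ times the old gap.
In stage~(b) the labels keep their positions, and each $\gamma_i+M_\ell$
changes by a bounded factor.

Let $\Sigma_i$ be the sum of $\log(2m_j-1)$ over the cycles $j<\ell$ that serve
label $i$, and let $\gamma^{(i)}$ be the gap carrying that label at time
$\ell$. By~\eqref{eq:gaps} and the bound on $\theta_j$,
\begin{equation}\label{eq:lower}
 \log(\gamma^{(i)}+M_\ell)\ge\Sigma_i-O(\ell).
\end{equation}

For an upper bound, let $\Gamma$ be the sum of all gaps. Fix a label $i$ and
cut the cycles before $\ell$ into rounds, each ending with a service of $i$.
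Until that service, stage~(a) only decreases the depth of the lower end of the
gap labelled $i$. All stages~(b) together change this depth, and $\Gamma$, by
at most $Ck_\ell$. So in a round that starts with $\Gamma=\Gamma_0$, every
served gap is at most $\Gamma_0+Ck_\ell$. After stage~(a), the new $\Gamma$ is
at most $\max\{\Gamma,H\}$. If the round ends with cycle $j$, then at its end
\[
 \Gamma+Ck_\ell\le6M_j(\Gamma_0+Ck_\ell)\le3(2m_j-1)(\Gamma_0+Ck_\ell).
\]
A final incomplete round contributes a factor at most $6M_\ell$. Hence
\begin{equation}\label{eq:upper}
 \log(\Gamma+M_\ell)\le\Sigma_i+O(\ell)\qquad\text{for every }i.
\end{equation}

By~\eqref{eq:lower} and~\eqref{eq:upper}, the numbers $\Sigma_i$ differ by
$O(\ell)$. Their sum is $\sum_{j<\ell}\log(2m_j-1)=p\ell\log\ell+O(\ell)$, so
\[
 \log\gamma_1(\ell)=\frac{p\,\ell\log\ell}{d-1}+O(\ell).
\]
The first update of a cycle multiplies the dominant component by
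$e^{-\gamma_1+O(1)}$, and later updates reduce it further. The other
multipliers are bounded above and away from zero. Therefore
\[
 \log\norm{g_k}=\log\norm{g_{k_\ell}}-\tfrac12\gamma_1(\ell)+O(M_\ell),
 \qquad k_\ell<k\le k_{\ell+1}.
\]
This gives the last assertion, and summation over cycles gives~\eqref{eq:rate}.
\end{proof}

\section{Deterministic and Bounded Cycle Lengths}
\label{sec:limits}

Randomness cannot be removed from Theorem~\ref{thm:main}, however quickly the
lengths grow.

\begin{proposition}[Deterministic lengths]\label{prop:det}
Fix any sequence of lengths $m_\ell\ge2$. Suppose $A$ has eigenvalues $x<z<y$
with $z\ne(x+y)/2$. Then there is an initial point whose orbit never meets
$\E$ and does not converge $R$-superlinearly.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Take $S=\{x,z,y\}$, define $X_\ell$ as in~\eqref{eq:X}, and put
$W_\ell=\sigma_\ell(z)/(\sigma_\ell(x)\sigma_\ell(y))^{1/2}$. Let $\eta$ be
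small. If $|X_\ell|\le\eta$ and $0<W_\ell\le\eta^2$, then
$\mu_\ell=(x+y)/2+O(\eta)$, and
\[
 X_{\ell+1}=X_\ell-2m_\ell(X_\ell+O(\eta^2)),\qquad0<W_{\ell+1}\le W_\ell .
\]
So $X_\ell=\eta$ gives $X_{\ell+1}<-\eta$, and $X_\ell=-\eta$ gives
$X_{\ell+1}>\eta$. Fix $W_0=\eta^2$. By continuity there are nested compact
intervals of values of $X_0$, the $\ell$th of which is mapped onto
$[-\eta,\eta]$ by $X_\ell$. For a common point of these intervals, the support
is always $\{x,z,y\}$, which is not symmetric. Also $|1-x/\mu_\ell|$ is
bounded away from zero, so $\liminf\norm{e_k}^{1/k}>0$.
\end{proof}

Growth of the lengths is needed for the last assertion of
Proposition~\ref{prop:rate} to hold for all $d$. The following statement
includes ordinary CSD with fixed $m$ and has no exceptional null set.

\begin{proposition}[Bounded lengths]\label{prop:bounded}
Let $1\le m_\ell\le m$ for all $\ell$. Suppose $S$ is finite and $d>2m$
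eigenvalues stay active forever. Then
$\norm{e_{k_{\ell+1}}}/\norm{e_{k_\ell}}$ does not tend to zero.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Suppose it does, and use the heights and gaps of Section~\ref{sec:rate}.
Jensen's inequality gives
$\norm{g_{k_{\ell+1}}}^2/\norm{g_{k_\ell}}^2\ge(\Var\sigma_\ell)^m$, so
$\gamma_1\to\infty$. Up to a common translation, a cycle lowers the top height
by at least $2m_\ell\gamma_1-O(1)$ and changes the others by $O(1)$. Thus
$\gamma_1(\ell+1)\le\gamma_2(\ell)+O(1)$, and $\gamma_2\to\infty$ as well.

The distance from $\mu_\ell$ to the dominant eigenvalue is then
$e^{-\gamma_1+O(1)}$. So the top height falls by $2m_\ell\gamma_1+O(1)$, as in
the model of~\cite{df}, and the maximum falls by $\gamma_1+O(1)$. The sum
$L_\ell\ge0$ of the depths of all heights below the maximum therefore satisfies
\[
 L_{\ell+1}-L_\ell=(2m_\ell-d)\gamma_1(\ell)+O(1)\longrightarrow-\infty,
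\]
which is impossible.
\end{proof}

\section{Conclusions}

With random, polynomially growing cycle lengths, the two-eigenvalue
classification of CSD extends to all positive definite matrices and to compact
perturbations of a multiple of the identity. From any initial point, almost
surely the orbit terminates, reaches the symmetric cone, or converges
$R$-superlinearly. No deterministic sequence of lengths $m_\ell\ge2$ has this
property for all problems and initial points. The growth exponents $3$ and $8$
come from the proof and are not claimed to be optimal. We leave open whether
bounded random lengths suffice in a fixed dimension, and whether a similar
classification holds for continuous spectra.

\end{document}
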